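# Ideal Binary Embeddings: Exact Proportionality and Perfect Pairwise Secrecy at the Asymptotically Optimal Threshold Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secure binary embedding should report small distances and conceal large ones. The embedding of Boufounos and Rane does each approximately, and we ask whether both can be done exactly. We call a random binary hash on $\mathbb R^K$ ideal if the probability that two signals receive different bits is proportional to their distance up to a threshold $D$, while their bits are independent and unbiased beyond a threshold $D'$. We prove that ideal hashes exist in every finite dimension, and that the infimum of $D'/D$ is $(1+o(1))K/\pi$ as $K\to\infty$. The lower bound assumes nothing about how the hash is computed. The matching construction is a universal quantizer with a random step size and a small phase modulation, and its distance map converges uniformly to that of the original embedding. Secrecy is perfect at every hash length for a pair of distant signals under a secret key.**

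## I. Introduction

Many privacy preserving systems compare signals through binary hashes computed with a secret random key. Boufounos and Rane [1] showed that universal quantization [2] suits this purpose. The expected Hamming distance between two hashes first grows in proportion to the $\ell_2$ distance between the signals, and later levels off at $1/2$. Both parts of this description are approximations. The true distance map is strictly increasing, so a sufficiently long hash discloses any distance. This paper asks whether the two parts can be made exact, and how close together they can then lie.

Later work has extended the scheme to general periodic nonlinearities [3] and to larger alphabets [4], [5]. Other hashes with shaped collision probabilities appear in [6], [7]. To our knowledge, none has been shown to combine exact proportionality with exact independence. The closest exact results concern real-valued random fields. Gneiting [8] used the triangular wave to construct correlations that are linear on a ball, and [9], [10] construct compactly supported planar covariances with prescribed behavior near the origin. Those problems require only positive definiteness, whereas the correlation of a binary field obeys many further constraints [11].

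We prove two results about the infimum $R_K$ of the ratio $D'/D$ in dimension $K$. (1) Every ideal hash satisfies $D'/D\ge \frac2\pi j_{K/2}-1>K/\pi-1$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. (2) There are ideal hashes with $D'/D=(1+o(1))K/\pi$ as $K\to\infty$, whose distance maps approach that of [1] uniformly. Together, these give

$$\lim_{K\to\infty}\frac{R_K}{K}=\frac1\pi .$$

As in the mutual information bound of [1], secrecy refers to a pair of signals. We make no claim about the joint distribution of many hashes computed with one key.

Our arguments use several classical ideas. Matheron's turning bands method [12] reduces the construction to a binary waveform with a minimum run length and a high-order spectral null, a continuous relative of the codes in [13]. The use of analytic signals to clear the low frequencies of a binary waveform goes back to Logan [14]. The lower bound uses Logan's extremal function [15] and the quadrature method of [16]. The main new step is to show that small phase modulations can cancel the entire tail of the correlation without shortening any run below $D$.

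## II. Background: Universal Quantization

Let $\operatorname{sq}(s)=\operatorname{sign}\sin s$, and let the dither $U$ be uniform on $[0,2\pi]$. Then

$$E\,\operatorname{sq}(U)\operatorname{sq}(U+s)=\operatorname{tri}(s):=\sum_{k\in\mathbb Z\text{ odd}}\frac{4e^{iks}}{\pi^2k^2}, \tag{1}$$

the $2\pi$-periodic function equal to $1-2|s|/\pi$ on $[-\pi,\pi]$. Written as a sign, with the dither spread over a full period, one bit of the embedding in [1] is $\operatorname{sq}(\pi\,\mathbf a\cdot\mathbf x/\Delta+U)$. Here $\mathbf a$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

*Lemma 2.1:* [2, Lemma 3.1] Two signals at distance $d$ receive different bits with probability $\frac12-\frac12\Phi(\pi\sigma d/\Delta)$, where, for a standard normal variable $G$,

$$\Phi(s)=E\operatorname{tri}(sG)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-k^2s^2/2}}{k^2}. \tag{2}$$

The function $\Phi$ is bounded, strictly decreasing and analytic on $(0,\infty)$, so it is not affine on any interval.

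We also need two facts about Bessel functions.

*Lemma 2.2:* [16, Lemma 2.1] Let $\nu\ge-1/2$, and let $f$ be an even entire function of exponential type at most $T$ with $\xi^{2\nu+1}f\in L^1(0,\infty)$. Then $\int_0^\infty f(\xi)\xi^{2\nu+1}d\xi$ is an absolutely convergent sum, with strictly positive weights, of the values $f(2j/T)$ over the positive zeros $j$ of $J_\nu$.

The second is the Weber–Schafheitlin integral [17, Eq. 10.22.57]. For integers $n\ge1$ and $L\ge0$,

$$Z_{n,L}:=\int_0^\infty \frac{J_{n+L}(x)^2}{x^{2L+1}}\,dx=\frac{(2L)!\,(n-1)!}{2^{2L+1}\,L!^2\,(n+2L)!}. \tag{3}$$

We write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ and $\langle t\rangle=1+|t|$. A function *has gap $\omega$* if its Fourier transform vanishes on $(-\omega,\omega)$.

## III. Ideal Binary Embeddings

Let $0<D\le D'$. A random function $h:\mathbb R^K\to\{0,1\}$ with unbiased values is *$(D,D')$-ideal* if, for some $\alpha>0$ and all $\mathbf x,\mathbf x'$ with $d=\|\mathbf x-\mathbf x'\|_2$,

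$$\Pr\big(h(\mathbf x)\ne h(\mathbf x')\big)=\begin{cases}\alpha d,& d\le D,\\ 1/2,& d\ge D'.\end{cases} \tag{4}$$

Nothing is required at intermediate distances. A hash $\mathbf q$ of length $M$ consists of $M$ independent copies of $h$. Uncorrelated unbiased bits are independent, so $I(\mathbf q;\mathbf q')=0$ for every $M$ when $d\ge D'$.

We first bound $D'/D$ from below and then construct hashes that meet the bound asymptotically. By scaling we may take $D=\pi$.

### A. A Lower Bound on the Threshold Ratio

Let $h$ be $(\pi,D')$-ideal. The kernel $1-2\Pr(h(\mathbf x)\ne h(\mathbf x'))$ is a correlation, hence positive semidefinite. By the triangle inequality it is $2\alpha$-Lipschitz in each argument. Average it over translations in growing balls, take a locally uniform subsequential limit, and average over the orthogonal group. This gives a continuous positive definite kernel $\rho_K(\|\mathbf x-\mathbf x'\|_2)$ with $\rho_K(d)=1-2\alpha d$ on $[0,\pi]$ and $\rho_K(d)=0$ for $d\ge D'$.

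Its $K$-dimensional Fourier transform $\beta(\|\boldsymbol\xi\|_2)$ is nonnegative and integrable, and $\beta$ is a nonzero even entire function of type at most $D'$. Inversion in polar coordinates gives

$$\rho_K(d)=E\rho(da_1),\qquad \rho(t)=c_K\int_0^\infty\cos(\xi t)\,\beta(\xi)\,\xi^{K-1}d\xi,$$

where $c_K>0$ and $a_1$ is a coordinate of a uniform unit vector in $\mathbb R^K$.

The function $\rho$ is affine on $[0,\pi]$. Indeed, $f(t)=\rho(t)-1+2\alpha|t|/E|a_1|$ satisfies $Ef(da_1)=0$ for $d\le\pi$, which proves the claim if $K=1$. For $K\ge2$ it reads $\int_0^d f(t)(d^2-t^2)^{(K-3)/2}dt=0$. In the variable $t^2$ this is a Riemann–Liouville integral of order $(K-1)/2$, and that transform is injective.

Now integrate the elementary identity

$$\frac{\xi^2(1+\cos\pi\xi)}{1-\xi^2}=\int_0^\pi\sin t\cos\xi t\,dt-1-\cos\pi\xi$$

against $c_K\beta(\xi)\xi^{K-1}$. With $\beta_1(\xi)=\beta(\xi)(1+\cos\pi\xi)/(1-\xi^2)$, we obtain

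$$c_K\int_0^\infty\beta_1(\xi)\,\xi^{K+1}d\xi=\int_0^\pi\rho(t)\sin t\,dt-\rho(0)-\rho(\pi)=0 .$$

The integral converges absolutely. The function $\beta_1$ is even, entire of type at most $D'+\pi$, and nonpositive on $[1,\infty)$.

Suppose that $D'+\pi<2j_{K/2}$, and apply Lemma 2.2 with $\nu=K/2$ and any $T$ between these two numbers. Every node exceeds 1, so every term is nonpositive and must vanish. In particular $\beta_1(2j_{K/2}/T)=0$ for an interval of $T$. This forces $\beta\equiv0$, a contradiction, and proves the first theorem.

*Theorem 3.1:* Every $(D,D')$-ideal hash on $\mathbb R^K$ satisfies

$$\frac{D'}{D}\ \ge\ \frac2\pi\,j_{K/2}-1\ >\ \frac K\pi-1. \tag{5}$$

The second inequality is the standard bound $j_\nu>\nu$. In particular, no pair of thresholds works in all dimensions. Larger alphabets do not help. For $B$ symbols, with $1-1/B$ in place of $1/2$ in (4), the same proof applies to the positive semidefinite kernel $(B\Pr(h(\mathbf x)=h(\mathbf x'))-1)/(B-1)$.

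### B. Reduction to a Binary Waveform

Put $n=\lfloor K/2\rfloor$ and regard $\mathbb R^K$ as a subspace of $\mathbb R^{2n+1}$. Let $\mathbf a$ be uniform on the unit sphere of the larger space. Independently, let $F$ be a stationary $\pm1$-valued process with mean zero and correlation $\rho$. For the hash

$$h(\mathbf x)=\tfrac12\big(1+F(\mathbf a\cdot\mathbf x)\big), \tag{6}$$

the disagreement probability is $\frac12-\frac12E\rho(da_1)$.

Suppose the sign changes of $F$ are at least $D$ apart. For $0\le t\le D$, the probability that $F(0)\ne F(t)$ is then the expected number of sign changes in $(0,t]$, which is proportional to $t$. This gives the first line of (4).

For the second line, let $\mathcal V$ be the space of even continuous functions $v$ supported in $[-D',D']$ with $\hat v(\xi)=O(\xi^{2n})$ at zero. Such functions are orthogonal to all polynomials of degree less than $2n$. If $\rho\in\mathcal V$, $n\ge1$ and $d\ge D'$, then

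$$E\rho(da_1)=\frac{\text{const}}{d}\int_{-D'}^{D'}\rho(t)\,(1-t^2/d^2)^{n-1}dt=0 .$$

The case $n=0$ is immediate.

*Lemma 3.2:* If the sign changes of $F$ are at least $D$ apart and $\rho\in\mathcal V$, then (6) is $(D,D')$-ideal.

This already settles existence. The pulse $\operatorname{sq}((n+1)\arccos t)$ on $[-1,1]$ is orthogonal to polynomials of degree less than $n$, a classical fact seen by substituting $t=\cos s$. Concatenate copies of it with independent fair signs and shift uniformly. The correlation is half the autocorrelation of the pulse, so Lemma 3.2 applies with $D'=2$ and $D=1-\cos\frac\pi{n+1}$. Hence

$$R_K\le \sin^{-2}\frac{\pi}{2n+2}. \tag{7}$$

With (5), this gives $R_1=1$ and $1.86\le R_3\le2$. For large $K$, however, (7) is about $(K/\pi)^2$, the square of the lower bound.

To close the gap we return to square waves. For bounded $f$, define

$$\mathcal Sf(t)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{f(kt)}{k^2},\qquad \mathcal S^{-1}f(t)=\frac{\pi^2}8\sum_{k\ge1\text{ odd}}\frac{\mu(k)f(kt)}{k^2},$$

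where $\mu$ is the Möbius function. These operators are mutually inverse, and both preserve $\mathcal V$ and every gap. If $f$ is even and integrable and $\hat f$ is supported in $[-1,1]$, then

$$\mathcal Sf(t)=\frac1\pi\int_0^1\hat f(\lambda)\operatorname{tri}(\lambda t)\,d\lambda. \tag{8}$$

For $\hat f\ge0$ this is, up to normalization, the correlation of a mixture of square waves with runs of length at least $\pi$. Such a mixture never has compactly supported correlation, since the entire function $f=\mathcal S^{-1}(\mathcal Sf)$ would have compact support too. We therefore need further waveforms to cancel its tail.

### C. Phase-Modulated Quantizers

Fix $\delta\in(0,1/100)$ and put $\omega_0=e^{-16\delta}$ and $\omega_1=e^{-6\delta}$. From here on, constants $c,C>0$ may depend on $\delta$ and on the exponents in the estimate at hand. They never depend on $n$ or on the parameters $r,\xi,u,\bar u,\tau$ introduced below.

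For $0<r\le\delta$, let $\psi_r(\mathbf y)=-2\arg(1+re^{iy_1}+re^{iy_2})$. Then $|\psi_r|\le5r$, and both partial derivatives are at most $3r$ in modulus. For $\boldsymbol\gamma\in[0,\delta]^2$ and $\lambda\in[e^{-14\delta},e^{-6\delta}]$, consider

$$F(t)=\operatorname{sq}\big(\lambda t+U+\psi_r(\lambda t\boldsymbol\gamma+\mathbf V)\big), \tag{9}$$

where $U,V_1,V_2$ are independent and uniform on $[0,2\pi]$. This process is stationary with mean zero. Its phase increases at speed less than 1, so its sign changes are at least $\pi$ apart.

Let $c_{k,\mathbf j}$, $\mathbf j\in\mathbb Z^2$, be the Fourier coefficients of

$$e^{ik\psi_r(\mathbf y)}=\frac{(1+re^{-iy_1}+re^{-iy_2})^k}{(1+re^{iy_1}+re^{iy_2})^k}. \tag{10}$$

By (1), the correlation of (9) is $H(\lambda t,\lambda t\boldsymbol\gamma)$, where

$$H(s,\mathbf y)=E\operatorname{tri}\big(s+\psi_r(\mathbf y+\mathbf V)-\psi_r(\mathbf V)\big)=\sum_{\mathbf j}G_{\mathbf j}(s)e^{i\mathbf j\cdot\mathbf y},$$

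$$G_{\mathbf j}(s)=\sum_{k\text{ odd}}\frac{4|c_{k,\mathbf j}|^2}{\pi^2k^2}e^{iks}.$$

The double series converges absolutely. We record three of its properties.

First, if $k\ge1$ and $c_{k,\mathbf j}\neq0$, expanding (10) shows that $\mathbf j\cdot\boldsymbol\gamma\ge-k\delta$. Negative $k$ are symmetric. All frequencies $\lambda(k+\mathbf j\cdot\boldsymbol\gamma)$ thus have modulus at least $\lambda(1-\delta)$, and *the correlation of (9) has gap $\omega_0$*.

Second, let $\mathcal T$ be the set of points within $10r$ of $\pi\mathbb Z$. The increment of $\psi_r$ in $H$ has mean zero and modulus at most $10r$, and $\operatorname{tri}$ is affine between multiples of $\pi$. So $H(s,\mathbf y)-\operatorname{tri}(s)$ is bounded by $7r$ and vanishes for $s\notin\mathcal T$. Consequently,

$$|G_{\mathbf j}|\le7r\,\mathbf 1_{\mathcal T}\qquad(\mathbf j\ne\mathbf 0). \tag{11}$$

Third, put $m=\lceil3/\delta\rceil$ and $\mathbf j_0=(m,1)$. For $k\ge1$, the coefficient $c_{k,\mathbf j_0}$ is analytic in $r$ and bounded by 3 on the complex disk $|r|\le1/(4k)$. Its first nonzero Taylor term is $\pm k(k+1)\cdots(k+m)\,r^{m+1}/m!$. Cauchy's estimates therefore give an $\epsilon\in(0,\delta]$, depending only on $\delta$, such that

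$$|c_{k,\mathbf j_0}|\ge\frac{(kr)^{m+1}}{2\,m!}\qquad\text{whenever }0<kr\le\epsilon. \tag{12}$$

We now choose the distribution of $\boldsymbol\gamma$. Let $m\gamma_1=X_0+X_1$ and $\gamma_2=X_2$, where the $X_i$ are independent, $X_0$ is uniform on $[0,2]$, and $X_1,X_2$ have smooth densities supported in $[0,\delta/2]$. Write $\kappa$ for the density of $\boldsymbol\gamma$ and $\check\kappa(\mathbf y)=Ee^{i\boldsymbol\gamma\cdot\mathbf y}$, a Schwartz function. The density $\kappa_0$ of $\mathbf j_0\cdot\boldsymbol\gamma$ vanishes outside $(0,2+\delta)$. Because of the summand $X_0$,

$$\sum_{k\text{ odd}}\kappa_0(\xi-k)=\tfrac12\ \ (\xi\in\mathbb R),\qquad \check\kappa(s\mathbf j_0)=0\ \ (s\in\pi\mathbb Z\setminus\{0\}). \tag{13}$$

An oscillating weight on $\boldsymbol\gamma$ produces a pulse at a chosen lag. Given $\bar u\in\{2\pi,4\pi,\dots\}$ and $\xi\ge1+\delta$, let $r$ be the power of two with $\epsilon/2<r\xi\le\epsilon$, and set

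$$R(s)=E\big[e^{-i\bar u\,\mathbf j_0\cdot\boldsymbol\gamma}H(s,s\boldsymbol\gamma)\big]=\sum_{\mathbf j\ne\mathbf 0}G_{\mathbf j}(s)\,\check\kappa(s\mathbf j-\bar u\mathbf j_0).$$

The term $\mathbf j=\mathbf 0$ vanishes by (13). The term $\mathbf j=\mathbf j_0$ is $P(s-\bar u)$, where $P(s)=G_{\mathbf j_0}(s)\check\kappa(s\mathbf j_0)$. On every component of $\mathcal T$ except the central one, (13) gives $|\check\kappa(s\mathbf j_0)|\le Cr\langle s\rangle^{-N}$ for each $N$. With (11), this yields

$$\int|P|\le Cr^2,\qquad\int|s|^N|P(s)|\,ds\le Cr^3\quad(N\ge1). \tag{14}$$

The pulse has substantial content at frequency $\xi$:

$$\hat P(\xi)=\frac8\pi\sum_{k\text{ odd}}\frac{|c_{k,\mathbf j_0}|^2}{k^2}\,\kappa_0(\xi-k)\ \ge\ cr^2. \tag{15}$$

Indeed, only $k$ with $\max(1,\xi-3)\le k\le\xi$ contribute. For these, $\epsilon/8\le kr\le\epsilon$, so (12) and (13) apply.

It remains to bound the rest of $R$. The segment from $\mathbf 0$ to $\frac32\mathbf j_0$ contains no lattice points except $\mathbf 0$ and $\mathbf j_0$. For all other $\mathbf j$ and $s\ge\frac23\bar u$, it follows that $|s\mathbf j-\bar u\mathbf j_0|\ge cs|\mathbf j|$. Hence, for each $N$,

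$$|R(s)-P(s-\bar u)|\le Cr\,s^{-N}\mathbf 1_{\mathcal T}(s)\qquad(s\ge\tfrac23\bar u). \tag{16}$$

For smaller $s$, the inequality $s|\mathbf j|\le C\bar u\langle s\mathbf j-\bar u\mathbf j_0\rangle$ gives

$$\int_0^{2\bar u/3}|R(s)|\Big(\frac s{\bar u}\Big)^3ds\le Cr\sum_{\mathbf j\ne\mathbf 0}\frac1{|\mathbf j|^{3}}\int_{\mathcal T}\frac{ds}{\langle s\mathbf j-\bar u\mathbf j_0\rangle^{2}}\le Cr^2. \tag{17}$$

Here each integral over $\mathcal T$ is at most $Cr$, because $s\mathbf j$ moves along a line at speed at least 1.

### D. Synthesizing a Correction

For a complex measure $W$ on the parameters $(\lambda,\boldsymbol\gamma,r)$, let $\rho_W$ be the integral of the correlation of (9) against $W$. Our reference measure $W_0$ is the product of $\chi_1(\lambda)d\lambda$, of $\kappa(\boldsymbol\gamma)d\boldsymbol\gamma$, and of the measure giving mass $r$ to each power of two $r\le\epsilon$. Here $\chi_1$ is a cutoff supported in $[e^{-14\delta},e^{-6\delta}]$ and equal to 1 on $[e^{-13\delta},e^{-7\delta}]$. All cutoffs are smooth with values in $[0,1]$. Note that $W_0$ is finite and independent of $n$.

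We show that a bounded reweighting of $W_0$ reproduces any sufficiently regular function with gap $\omega_1$, up to an error of faster decay.

*1) Norms.* Choose a cutoff $\chi_0$ supported in $(-\delta,\delta)$ whose translates by $\delta\mathbb Z$ sum to 1. Choose a cutoff $\chi$ supported in $(-2\delta,2\delta)$ and equal to 1 on $[-\delta,\delta]$. Define the *atoms*

$$\phi_{u,\tau}(t)=\chi\big(\log(|t|/u)\big)\,|t|^{i\tau}.$$

For even bounded continuous $f$ and $p\ge2$, let $[f]_p$ be the infimum of the *weight* $\int u^p\langle\tau\rangle^3\,d|\mathfrak m|$ over complex measures $\mathfrak m$ on $[1,\infty)\times\mathbb R$ such that $f=\int\phi_{u,\tau}\,d\mathfrak m$ on $|t|\ge2$. Atoms with $u<1$ vanish on that set and may be discarded. Put $\|f\|_p=\sup|f|+[f]_p$. This norm is countably subadditive, and

$$|f(t)|\le C\|f\|_p\langle t\rangle^{-p},\qquad \|f(k\,\cdot)\|_p\le\|f\|_p\quad(k\ge1).$$

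In particular, $\mathcal S$ and $\mathcal S^{-1}$ are bounded in it.

With $u_l=e^{l\delta}$, Fourier inversion in the variable $\log|t|$ gives

$$f(t)\chi_0\Big(\log\frac{|t|}{u_l}\Big)=\int c_l(\tau)\phi_{u_l,\tau}(t)\,d\tau,\qquad c_l(\tau)=\frac1{2\pi}\int_0^\infty f(t)\chi_0\Big(\log\frac t{u_l}\Big)t^{-i\tau}\frac{dt}t, \tag{18}$$

whenever $c_l$ is integrable. Suppose $f(t)=a(\log(|t|/u))|t|^{i\tau_0}$, with $u\ge1$ and $a$ supported in $[-1,1]$. Then only boundedly many $l$ occur, all with $u_l$ comparable to $u$. Five integrations by parts give $|c_l(\tau)|\le C\|a\|_{C^5}\langle\tau-\tau_0\rangle^{-5}$, so

$$[f]_p\le\sum_l u_l^p\int|c_l(\tau)|\langle\tau\rangle^3d\tau\le C\|a\|_{C^5}\,u^p\langle\tau_0\rangle^3. \tag{19}$$

Applying this with $\tau_0=0$ to each piece of the partition of unity gives, for general $f$,

$$[f]_p\le C\max_{0\le k\le5}\ \sup_{|t|\ge1}|t|^{p+1}\,\big|(t\,\tfrac d{dt})^kf(t)\big|. \tag{20}$$

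*2) One atom.* Call an atom *fast* if $|\tau|\ge e^{-8\delta}u$. We reproduce a fast atom with $u\ge u_*$, where $u_*\ge3$ is a large constant. By conjugation, assume $\tau>0$. Let $\bar u$ be the multiple of $2\pi$ nearest to $e^{-10\delta}u$. For $u_*$ large, $|\log(\bar u/u)+10\delta|\le\delta/2$, so $\xi:=\tau/\bar u\ge1+\delta$. Take $r$, $R$ and $P$ from Section III-C.

For $|\log(u'/u)|\le\delta/2$, let $W_{u'}$ be the product of $\phi_{u',\tau}(\bar u/\lambda)\,d\lambda/\lambda$, of $e^{-i\bar u\mathbf j_0\cdot\boldsymbol\gamma}\kappa(\boldsymbol\gamma)d\boldsymbol\gamma$, and of a unit mass at $r$. Its first factor is supported where $\chi_1=1$, so $|W_{u'}|\le2r^{-1}W_0$. The substitution $s=\lambda|t|$ gives

$$\rho_{W_{u'}}=\int_0^\infty R(s)\Big(\frac{\bar u}s\Big)^{i\tau}\phi_{u's/\bar u,\,\tau}\,\frac{ds}s=\Gamma\phi_{u',\tau}.$$

Here $\Gamma$ is the image of $R(s)(\bar u/s)^{i\tau}ds/s$ under $y=\log(s/\bar u)$. A measure acts on atoms by $\Gamma\phi_{u,\tau}=\int\phi_{ue^y,\tau}\,\Gamma(dy)$, that is, by convolution with the envelope $\chi$.

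Write $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$. The part $\Gamma_0$ comes from $P(s-\bar u)$ on $|y|\le\delta/14$, the part $\Gamma_1$ comes from $s<\frac23\bar u$, and $\Gamma_2$ is the rest. By (14), (16) and (17), for each $N\ge0$,

$$\int e^{4y}d|\Gamma_1|\le\frac{Cr^2}u,\qquad\int e^{Ny}d|\Gamma_2|\le\frac{Cr^2}{u^{8}}. \tag{21}$$

Let $\zeta=\Gamma_0(\mathbb R)$. For $|s'|\le\bar u/2$ we have $|\tau\log(1+s'/\bar u)-\xi s'|\le\xi s'^2/\bar u$. Setting $s'=s-\bar u$ and using (14), we obtain

$$|\bar u\zeta-\hat P(\xi)|\le\frac Cu\int\big(\xi s'^2+|s'|\big)|P(s')|\,ds'\le\frac{Cr^2}u .$$

By (15), we can fix $u_*$ so that $|\zeta|\ge cr^2/u$.

Let $B=I-\Gamma_0/\zeta$, where $I$ is the unit mass at zero. Then $B$ has total mass zero and bounded variation, and $\int|y|\,d|B|\le C/u$ by (14). Each convolution with $B$ thus gains a factor $C/u$ at the cost of one derivative, so $\|B^{*7}*\chi\|_{C^5}\le Cu^{-7}$. The measure $\Pi=\zeta^{-1}\sum_{k=0}^6B^{*k}$ is supported in $|y|\le\delta/2$, has variation at most $Cu/r^2$, and satisfies $\Gamma_0*\Pi=I-B^{*7}$.

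Therefore $W=\int W_{ue^y}\,\Pi(dy)$ satisfies

$$|W|\le Cur^{-3}W_0\le C\langle\tau\rangle^3W_0,\qquad \rho_W=\phi_{u,\tau}+(\Gamma_1*\Pi)\phi_{u,\tau}+z, \tag{22}$$

where $z=(\Gamma_2*\Pi-B^{*7})\phi_{u,\tau}$.

We call the middle term the *echo*. The measure $\Gamma_1*\Pi$ is supported where $e^y\le3/4$, so the echo consists of fast atoms. By (21), $\int e^{4y}d|\Gamma_1*\Pi|\le C_1$, with $C_1$ depending only on $\delta$. **Fix $p\ge4$ such that $C_1(3/4)^{p-4}\le1/2$.** The echo then has at most half the weight $u^p\langle\tau\rangle^3$ of the original atom. Moreover, (19) and (21) give

$$[z]_{p+7}\le Cu^p\langle\tau\rangle^3. \tag{23}$$

*3) A general function.* Let $f$ be real and even, with gap $\omega_1$ and $\|f\|_p\le1$. Decompose it by (18), and choose a representation of $f$ of weight at most 2. Applying (19) to each atom of that representation shows two things. The pieces with $u_l<u_*$ together have $[\,\cdot\,]_{p+7}\le C$, and

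$$\sum_{u_l\ge u_*}u_l^p\int|c_l(\tau)|\langle\tau\rangle^3d\tau\le C.$$

The gap makes the atoms that are not fast negligible. By Plancherel's theorem and $|\hat f|\le C$,

$$|c_l(\tau)|\le C\int_{|\xi|\ge\omega_1}\Big|\int_0^\infty\chi_0(\log s)\,e^{i(u_l\xi s-\tau\log s)}\frac{ds}s\Big|\,d\xi .$$

If $|\tau|<e^{-8\delta}u_l$, the phase has derivative at least $u_l(|\xi|-e^{-7\delta})\ge cu_l|\xi|$ in modulus, and its higher derivatives are $O(u_l)$. Repeated integration by parts gives $|c_l(\tau)|\le Cu_l^{-N}$ for each $N$. These atoms therefore also contribute at most $C$ to $[\,\cdot\,]_{p+7}$.

Apply (22) to the remaining atoms, which are fast and have $u\ge u_*$. All choices in (22) can be made measurably in $(u,\tau)$. Move the echo atoms with $u<u_*$ into the error, where their contribution to $[\,\cdot\,]_{p+7}$ is at most $u_*^7$ times their weight. Cancel the other echo atoms by applying (22) again, and repeat. The total weight at least halves in each round, so the measures and the errors (23) form convergent geometric series. The supremum of the final error is at most $\sup|f|$ plus the total variation of the final measure. Taking real parts proves the next lemma.

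*Lemma 3.3:* For every real even $f$ with gap $\omega_1$ and $\|f\|_p<\infty$, there is a real measure $W$ with

$$|W|\le C\|f\|_p\,W_0,\qquad\|f-\rho_W\|_{p+7}\le C\|f\|_p .$$

The error $f-\rho_W$ has gap $\omega_0$.

### E. Exact Secrecy

The dimension now enters, through a high-pass filter. In this subsection $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

*1) The filter.* Let $L=\lfloor\sqrt n\rfloor$, and let $X>0$ have density $J_{n+L}(x)^2x^{-2L-1}/Z_{n,L}$. Define

$$A=e^{17\delta}(n+2L),\qquad b(\xi)=\Pr(X\le A|\xi|),\qquad D'=2A+L. \tag{24}$$

The density extends to an odd entire function of type 2 with a zero of order $2n-1$. Thus $b$ is even and entire of type at most $2A$, and $b(\xi)=O(\xi^{2n})$. Since $1-b$ is integrable, the Paley–Wiener theorem shows that it is the transform of a continuous function supported in $[-2A,2A]$.

By (3), $1/Z_{n,L}\le(4L+2)(n+2L)^{2L+1}$. Also, $J_{n+L}$ and all its derivatives are bounded by 1. For each $k\ge0$ we conclude that

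$$|(1-b)^{(k)}(\xi)|\le Cn^{k+2}\,(e^{17\delta}|\xi|)^{-2L}\qquad(|\xi|\ge\omega_0). \tag{25}$$

Let $\theta$ be an even cutoff equal to 1 on $[-\omega_1,\omega_1]$ and supported in $(-1,1)$. By (25), $b\to1$ uniformly on $|\xi|\ge\omega_0$, and $(1-\theta)(1-b)\to0$ in the Schwartz space.

*2) Reduction modulo $\mathcal V$.* Let $w$ be real and even with $\|w\|_{p+7}\le1$. We treat two cases together. Either $\hat f=b\hat w$, and we put $\iota=0$, or $f=w$ has gap $\omega_0$, and we put $\iota=1$.

Split $w=w_0+w_1$ with $w_0(t)=\theta(t/L)w(t)$. Only atoms with $u\ge L/2$ contribute to $w_1$, so (19) gives $\|w_1\|_p\le CL^{-7}$. We also have $|w_1(t)|\le CL^{-1}\langle t\rangle^{-p-6}$.

Define $v$ by $\hat v=b\hat w_0$. Then $v\in\mathcal V$ and $\hat f-\hat v=b\hat w_1+\iota(1-b)\hat w$. Divide this difference into

$$\hat\ell=\theta(\hat f-\hat v),\qquad \hat\eta=(1-\theta)(\hat f-\hat v)=\hat w_1-\theta\hat w_1+(1-\theta)(1-b)(\iota\hat w-\hat w_1).$$

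We have $\sup|\hat w_1|=o(1)$, while $\iota\hat w$ is bounded and supported where $b=1-o(1)$. Hence $|\hat\ell|\le o(1)\,b\theta$.

To bound $\eta$, note that convolution with a Schwartz function maps a function dominated by $\langle t\rangle^{-p-6}$ to one whose first five derivatives have the same decay. The constant is controlled by a Schwartz seminorm of the kernel. By (20), the last two terms of $\eta$ therefore have $\|\cdot\|_p=o(1)$. We have shown the following.

*Lemma 3.4:* In both cases $f=v+\ell+\eta$ with real even terms, where $v\in\mathcal V$, $|\hat\ell|\le o(1)\,b\theta$, and $\eta$ has gap $\omega_1$ and $\|\eta\|_p=o(1)$. The bounds are uniform over $\|w\|_{p+7}\le1$.

*3) Cancelling the tail.* Let $\theta_1$ be an even cutoff supported in $[-1,1]$ and equal to 1 on the support of $\theta$. Define $f_*$ by $\hat f_*=b\theta_1$. We start from the positive mixture $\mathcal Sf_*+\rho_{W_0}$.

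The function $\rho_{W_0}(t)$ is the integral of $\hat\chi_1(\xi t)$ against a finite measure on $|\xi|\ge1-\delta$. By (20), $\|\rho_{W_0}\|_{p+7}<\infty$. Apply Lemma 3.4 to $f_*$ and to $\mathcal S^{-1}\rho_{W_0}$, and then apply $\mathcal S$. This gives

$$\mathcal Sf_*+\rho_{W_0}=v_0+\mathcal S\ell_0+\eta_0,$$

where $v_0\in\mathcal V$, $|\hat\ell_0|\le o(1)b\theta$, and $\eta_0$ has gap $\omega_1$ and $\|\eta_0\|_p=o(1)$.

Given $\eta_k$, Lemma 3.3 supplies $W_{k+1}$ with $|W_{k+1}|\le C\|\eta_k\|_pW_0$. Lemma 3.4, applied in the same way to $\mathcal S^{-1}(\eta_k-\rho_{W_{k+1}})$, gives

$$\eta_k=\rho_{W_{k+1}}+v_{k+1}+\mathcal S\ell_{k+1}+\eta_{k+1}.$$

Here $v_{k+1}\in\mathcal V$, the function $\eta_{k+1}$ has gap $\omega_1$, and, uniformly in $k$,

$$|\hat\ell_{k+1}|\le o(1)\|\eta_k\|_p\,b\theta,\qquad\|\eta_{k+1}\|_p\le o(1)\|\eta_k\|_p .$$

For large $n$ all terms decrease geometrically in the supremum norm. The space $\mathcal V$ is closed under uniform limits, so

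$$\mathcal S\Big(f_*-\sum_{k\ge0}\ell_k\Big)+\rho_{\,W_0-\sum_{k\ge1}W_k}=\sum_{k\ge0}v_k\ \in\ \mathcal V. \tag{26}$$

The two weights on the left are $(1+o(1))b\theta_1$ and $(1+o(1))W_0$, with uniform relative errors. For large $n$ they are therefore nonnegative. By (8), after normalization (26) is the correlation of a random choice among square waves of frequency at most 1 and waveforms (9). All of these have sign changes at least $\pi$ apart. Lemma 3.2 now gives a $(\pi,D')$-ideal hash with $D'=(e^{17\delta}+o(1))K$.

*4) The distance map.* Put $Y=(n+2L)/X$. The bound on $1/Z_{n,L}$ shows that $\Pr(Y<1-\varepsilon)\to0$ for every $\varepsilon>0$. By (3),

$$EY^2=(n+2L)^2\,\frac{Z_{n-1,L+1}}{Z_{n,L}}\le1+o(1).$$

Thus $Y\to1$ in probability, and $b(e^{-18\delta})\to0$. The total mass in (26) is at least half that of $W_0$. So the frequency $\lambda$ of the chosen waveform lies in $[e^{-18\delta},1]$ with probability $1-o(1)$.

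Each waveform has correlation within $7\delta$ of $\operatorname{tri}(\lambda t)$. Furthermore, $\sqrt K a_1$ converges to a standard normal variable in total variation, and (2) gives $|s\Phi'(s)|\le1$. Hence, uniformly in $d$,

$$\big|E\rho(da_1)-\Phi(d/\sqrt K)\big|\le25\delta+o(1).$$

Let $\delta$ tend to zero sufficiently slowly with $K$, and use the hash behind (7) in the finitely many remaining dimensions. Restoring the scale and recalling Theorem 3.1, we arrive at the main result.

*Theorem 3.5:* For every $K\ge1$ and $D>0$ there is a $(D,D')$-ideal hash on $\mathbb R^K$, whose disagreement probability is a function $g_K(d)$ of the distance alone, such that as $K\to\infty$,

$$\frac{D'}D=(1+o(1))\frac K\pi,\qquad\sup_{d\ge0}\Big|g_K(d)-\frac12+\frac12\Phi\Big(\frac{\pi d}{D\sqrt K}\Big)\Big|\to0 .$$

In particular, $R_K/K\to1/\pi$.

In the parameters of [1], a vanishing change to the distance map makes it exactly linear up to $\Delta/(\sigma\sqrt K)$ and exactly flat beyond $(1+o(1))\Delta\sqrt K/(\pi\sigma)$. Each bit still costs one inner product, and its key consists of a direction and at most seven scalars. We have not quantified the $o(1)$ terms, and the key distribution is specified by the series (26) rather than in closed form.

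## IV. Applications

We illustrate the result with the star-topology clustering problem of [1]. Since our secrecy guarantee is pairwise, each pair of parties uses its own key, as in the third-party comparison of [5]. The researcher is semi-honest and receives no keys.

**Inputs:** Party $i$ holds $\mathbf x^{(i)}\in\mathbb R^K$, for $i=1,\dots,N$. We write $d_{ij}=\|\mathbf x^{(i)}-\mathbf x^{(j)}\|_2$.

**Output:** The researcher obtains an estimate of $g_K(d_{ij})$ for every pair.

**Protocol:**

1) Each pair of parties privately shares $M$ independent copies of the hash of Theorem 3.5, independently of all other pairs.
2) Both members of the pair send their $M$ bits to the researcher.
3) The researcher computes the normalized Hamming distance $d_H$ for each pair and declares as neighbors the pairs below a chosen level.

By Hoeffding's inequality, with probability at least $1-N^2e^{-2t^2M}$ every $d_H$ is within $t$ of $g_K(d_{ij})$. In high dimension, Theorem 3.5 thus gives the same additive accuracy as in [1], up to $o(1)$. When $d_{ij}\le D$, the estimate $d_H/\alpha$ is exactly unbiased, with variance at most $d_{ij}/(\alpha M)$.

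The joint law of two unbiased bits is determined by their disagreement probability. The law of the researcher's entire view therefore depends on the data only through the numbers $\min(d_{ij},D')$. This holds for every $M$ and for any number of repetitions with fresh keys. With the original embedding, the same view determines every $d_{ij}$ as $M\to\infty$. The price of pairwise keys is that each party sends $N-1$ hashes instead of one.

## V. Conclusions

Exact proportionality for near pairs and perfect secrecy for far pairs are compatible in every finite dimension. The best ratio of the two thresholds is asymptotic to $K/\pi$. The lower bound comes from positive definiteness alone, yet a single phase-modulated universal quantizer attains it asymptotically, with a distance map that approaches the original one. The exact value of $R_K$ for $K\ge2$ remains open.

## References

[1] P. Boufounos and S. Rane, "Secure binary embeddings for privacy preserving nearest neighbors," in *Proc. IEEE WIFS*, 2011.

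[2] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012. arXiv:1009.3145.

[3] P. T. Boufounos, S. Rane, and H. Mansour, "Representation and coding of signal geometry," arXiv:1512.07636.

[4] A. Jiménez, B. Raj, J. Portêlo, and I. Trancoso, "Secure modular hashing," in *Proc. IEEE WIFS*, 2015.

[5] A. Jiménez and B. Raj, "Privacy preserving distance computation using somewhat-trusted third parties," arXiv:1609.05178.

[6] M. S. Riazi, B. Chen, A. Shrivastava, D. Wallach, and F. Koushanfar, "Sub-linear privacy-preserving near-neighbor search," arXiv:1612.01835.

[7] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri, "Distance-sensitive hashing," in *Proc. ACM PODS*, 2018.

[8] T. Gneiting, "Isotropic correlation functions on $d$-dimensional balls," *Adv. Appl. Probab.*, vol. 31, 1999.

[9] M. L. Stein, "Fast and exact simulation of fractional Brownian surfaces," *J. Comput. Graph. Statist.*, vol. 11, no. 3, 2002.

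[10] T. Gneiting, H. Ševčíková, D. B. Percival, M. Schlather, and Y. Jiang, "Fast and exact simulation of large Gaussian lattice systems in $\mathbb R^2$: Exploring the limits," *J. Comput. Graph. Statist.*, vol. 15, no. 3, 2006.

[11] X. Emery, C. Lantuéjoul, N. Mery, and M. Maleki, "Towards a complete characterization of indicator variograms and madograms," arXiv:2601.19800.

[12] G. Matheron, "The intrinsic random functions and their applications," *Adv. Appl. Probab.*, vol. 5, 1973.

[13] R. M. Roth, P. H. Siegel, and A. Vardy, "High-order spectral-null codes: Constructions and bounds," *IEEE Trans. Inf. Theory*, vol. 40, no. 6, 1994.

[14] B. F. Logan, "Click modulation," *AT&T Bell Lab. Tech. J.*, vol. 63, no. 3, 1984.

[15] B. F. Logan, "Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions," *SIAM J. Math. Anal.*, vol. 14, no. 2, 1983.

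[16] D. V. Gorbachev, V. I. Ivanov, and S. Yu. Tikhonov, "Uncertainty principles for eventually constant sign bandlimited functions," arXiv:1904.11328.

[17] *NIST Digital Library of Mathematical Functions*, https://dlmf.nist.gov.
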